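\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Cc{\mathcal{C}}
\def\Mc{\mathcal{M}}
\def\Zc{\mathcal{Z}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\def\no{\noindent}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Density of Local Volatility Models\\ among Martingales with Given Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For one asset, the prices of all European options determine a single local volatility model, while martingale optimal transport shows that they leave a whole range of prices for exotic options. We prove that this gap disappears for three or more assets. Every martingale in $\R^d$, $d\ge3$, with smooth positive marginal densities and smooth nondegenerate local covariance is a limit of smooth elliptic Markov diffusions which have exactly its $d$-dimensional marginals at all times. For the Bachelier and Black--Scholes marginals, such diffusions are dense among all calibrated martingales. In these cases, every price strictly between the model-free bounds of an exotic option is its price in some exactly calibrated local volatility model.
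\end{abstract}

\section{Introduction}

Model-free pricing, which goes back to Hobson \cite{Hobson}, asks what the quotes of European options say about the price of an exotic one. When all strikes are traded, these quotes fix the marginal laws of the underlying. The no-arbitrage bounds for the exotic option are then the extreme values of its expectation over the martingales with those marginals. This is the martingale optimal transport problem of \cite{BHP,GHT}.

The present work was prompted by Henry-Labord\`ere and Touzi \cite{HT}. For one asset and payoffs with $c_{xyy}>0$, they compute the optimal martingale, which is the left-monotone plan of Beiglb\"ock and Juillet \cite{BJ}. It is a complete Markov model described by maps, and so plays the role of Brenier's map. The last section of \cite{HT} lists the models with which practitioners fit the same marginals, beginning with Dupire's local volatility model
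\begin{equation}\label{sde}
dX_t=\sigma(t,X_t)\,dB_t .
\end{equation}
This too is a complete Markov model described by a map, but it looks nothing like the extremal one. We ask how much of the model-free price range is covered by calibrated models of the form \eqref{sde}. This is a continuous-time martingale form of the question whether the problems of Monge and Kantorovich have the same value.

For one asset, with all maturities given, they cover a single point, by the uniqueness results of Dupire \cite{Dupire} and Lowther \cite{Lowther1}. For several assets uniqueness fails, see Pammer, Robinson and Schachermayer \cite{PRS}. One might still expect the Markov property, continuous paths and a smooth coefficient to be severe restrictions, particularly when the joint law of all the assets is prescribed at every date. We show that, up to closure, they are no restriction at all. The simplest case of our results reads as follows.

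\medskip\no{\it
Let $d\ge3$, and let $X$ be any martingale in $\R^d$ with $X_t\sim\mathcal N(0,t\,\Id)$ for all $t\in[0,1]$. Then $X$ is a limit, in finite-dimensional distributions, of solutions of \eqref{sde} with exactly the same marginals, where each $\sigma$ is smooth, uniformly elliptic, and equal to the identity outside a compact set.}

\medskip\no
The martingale $X$ may jump and may depend on its past in any way. Our main result, Theorem \ref{thm-main}, treats general marginals. It approximates every martingale whose marginal densities and local covariance are smooth and nondegenerate.

The proof stores the past of the process in the fine structure of its present position. Space is divided into thin spherical layers, each labelled by a possible history. A very small diffusion along the spheres moves the layers without mixing them. Almost all the remaining variance is placed on thin networks of straight lines, one for each history. When $d\ge3$ these networks avoid each other and have zero capacity, so each can cross the layers of other histories without exchanging mass with them. All modifications solve a linear equation which keeps the marginals exact.

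Section \ref{sect:dupire} fixes the notation and recalls the one-dimensional case. Section \ref{sect:main} presents the construction and the main theorem. Section \ref{sect:BS} removes the regularity assumption for the Bachelier and Black--Scholes marginals. The main proofs are in Section \ref{sect:proofs}, and Section \ref{sect:complement} describes what remains open.

\section{Local Volatility and Dupire's Theorem}
\label{sect:dupire}

\subsection{Marginals and local covariance}

The state space $O$ is either $\R^d$ or $(0,\infty)^d$. For symmetric matrices we write $A:A'=\tr(AA')$, and $A\succ0$ if $A$ is positive definite. For a symmetric matrix field $M$ we set $(\dv M)_i=\sum_j\partial_jM_{ij}$ and $\dv^2M=\sum_{i,j}\partial_i\partial_jM_{ij}$. Smooth means $C^\infty$.

A {\it model} is the law $\P$ of a square-integrable c\`adl\`ag martingale $(X_t)_{0\le t\le1}$ with values in $O$. Its {\it flux} is the finite measure $M$ on $(0,1]\times O$, with values in the nonnegative matrices, given on bounded test fields $\Psi$ by
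\begin{align}
\int\Psi:dM=\E^\P\Big[&\frac12\int_0^1\Psi(t,X_t):d\langle X^c\rangle_t\nonumber\\
&+\sum_{t}\int_0^1(1-u)\,\Psi(t,X_{t-}+u\Delta X_t):(\Delta X_t\otimes\Delta X_t)\,du\Big].\label{flux}
\end{align}
The flux is affine in $\P$. By It\^o's formula, the marginals $\mu_t$ of $\P$ satisfy $\partial_t\mu_t=\dv^2M$.

\begin{Definition}
A {\rm regular pair} $(p,M)$ consists of smooth functions $p>0$ and $M\succ0$ on $(0,1]\times O$, extended by zero outside $O$, such that each $p(t,\cdot)$ is a probability density with finite second moment, $\iint\tr M<\infty$, and
\begin{equation}\label{FP}
\partial_tp=\dv^2M\quad\mbox{in the sense of distributions on }(0,1)\times\R^d.
\end{equation}
A model is {\rm regular} if its marginals and its flux have densities which form a regular pair.
\end{Definition}

We call $a:=2M/p$ the local covariance. If $X$ is continuous and $d\langle X\rangle_t=\alpha_tdt$, then $a(t,x)=\E[\alpha_t|X_t=x]$ is the coefficient of Gy\"ongy \cite{Gyongy}. The next lemma is a standard form of his mimicking theorem. We prove it in Section \ref{sect-prelimproofs}, since we impose no growth condition on $a$.

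\begin{Lemma}\label{lem-LV}
For each regular pair $(p,M)$ there is a unique continuous model $\P_M$ with marginal densities $p$ which solves \eqref{sde} with $\sigma=(2M/p)^{1/2}$.
\end{Lemma}

We call $\P_M$ a {\it local volatility model}.

\subsection{The one-dimensional case}

\begin{Theorem}[Dupire \cite{Dupire}]\label{thm-Dupire}
If $d=1$, two local volatility models with the same marginals coincide.
\end{Theorem}

\begin{proof}
By \eqref{FP}, the difference of the two fluxes is affine in $x$ on $\R$. It is integrable, so it vanishes.
\end{proof}

The set of all martingales with given marginals is nevertheless large. For Gaussian marginals it contains the fake Brownian motions of \cite{HK,BLPS}, and the continuous-time left-monotone martingale of Henry-Labord\`ere, Tan and Touzi \cite{HTT}.

\section{The Multi-Asset Problem: Main Results}
\label{sect:main}

From now on $d\ge3$.

\subsection{Problem formulation}

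Given $\mu=(\mu_t)_{0\le t\le1}$, let $\Mc(\mu)$ be the set of models with $X_t\sim\mu_t$ for all $t$. These models agree on the prices of all European options written on the $d$ assets, including all basket options. Convergence of models means convergence of the finite-dimensional distributions.

A {\it payoff} is a random variable $c(X_{s_1},\dots,X_{s_k})$, where $c$ is continuous on $O^k$ and $|c(x)|\le\sum_if_i(x_i)$ for some $f_i\in L^1(\mu_{s_i})$. By uniform integrability, $\P\mapsto\E^\P[c]$ is continuous on $\Mc(\mu)$. The model-free bounds are
\[
\underline P(\mu):=\inf_{\P\in\Mc(\mu)}\E^\P[c],
\qquad
\overline P(\mu):=\sup_{\P\in\Mc(\mu)}\E^\P[c].
\]
Our aim is to identify the closure in $\Mc(\mu)$ of the local volatility models.

\subsection{Preliminaries}

Fix a regular pair $(p,M)$, an interval $I=[t_-,t_+]\subset(0,1)$, and a smooth bounded open set $U$ with $\overline U\subset O$. For a smooth function $\theta$ on $I\times\overline U$ and a nonnegative matrix field $A$, set
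\[
\Cc(\theta,A):=\int_I\int_U\Big(\nabla\theta\cdot A\nabla\theta+\big|p\,\partial_t\theta-\dv A\cdot\nabla\theta\big|\Big)dx\,dt .
\]
This quantity measures how far $\theta$ is from being conserved along the paths. It involves neither second derivatives of $\theta$ nor an ellipticity constant.

\begin{Lemma}\label{lem-cons}
Let $\Omega_U$ be the event that $X_t\in U$ for all $t\in I$. Then
\[
\E^{\P_M}\big[\,|\theta(t_+,X_{t_+})-\theta(t_-,X_{t_-})|\,{\bf 1}_{\Omega_U}\big]\le\sqrt{2\,\Cc(\theta,M)}+\Cc(\theta,M).
\]
\end{Lemma}

This is an estimate of the Kipnis--Varadhan and Lyons--Zheng type \cite{KV,LZ}. It is proved in Section \ref{sect-prelimproofs}.

Next fix a compact set $K\subset O$ whose interior contains $\overline U$. Choose $r_0>0$ and smooth cutoffs $\chi_1,\chi$ with values in $[0,1]$ such that $\chi_1=1$ near $\overline U$, $\chi=1$ on the $r_0$-neighborhood of $\supp\chi_1$, and the $4r_0$-neighborhood of $\supp\chi$ lies in $K$.

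Let $G=c_d|x|^{2-d}$ be the Green function, so that $-\Delta G=\delta_0$. Let $\varphi$ be a smooth radial probability density supported in the ball of radius $r_0$. By the mean value property, $J:=G*\varphi-G$ vanishes outside this ball. Moreover $J\in W^{1,1}$, and
\begin{equation}\label{J}
\dv^2\big((J*g)\Id\big)=g-g*\varphi .
\end{equation}
Convolutions act on the space variable unless stated otherwise. We say that a family of functions $g$ on $I\times K$, extended by zero, is {\it weakly null} if it is uniformly bounded and $\int g(t,x)f(x)dx\to0$, uniformly in $t$, for every test function $f$. This convergence is then uniform for $f$ in compact subsets of $L^1(K)$, such as the translates of $J$, $\nabla J$ and $\varphi$. Hence
\begin{equation}\label{weakstrong}
g\mbox{ weakly null}\quad\Longrightarrow\quad J*g,\ \nabla J*g,\ g*\varphi\longrightarrow0\ \mbox{ uniformly}.
\end{equation}

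\subsection{Explicit construction}
\label{sect-construction}

\begin{Definition}
A {\rm splitting} of $(p,M)$ on $I\times K$ is a family of smooth functions $\rho^v>0$ and $M^v\succ0$ on $I\times K$, $v=1,\dots,n$, with
\[
\partial_t\rho^v=\dv^2M^v,\qquad\sum_v\rho^v=p,\qquad\sum_vM^v=M .
\]
\end{Definition}

We think of $\rho^v$ as the density of the particles which carry the label $v$. Given a splitting, we change the flux, keeping $p$, so that the label of a particle can be read from its position. There are five small parameters $\delta,\ell,\kappa,h,r$. They are chosen in this order, each small in terms of the previous ones.

\medskip
\no\underline{\bf Step 1}: {\it The layers.} Set $\Theta_0:=0$ and $\Theta_v:=(\rho^1+\dots+\rho^v)/p$. Fix a point $x_*\notin K$ and a number $\omega>\max_v\|\partial_t\Theta_v\|_\infty$. Define the phase $Y$ and the label function $L$ by
\begin{equation}\label{label}
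Y(t,x):=\frac{|x-x_*|^2}{2\ell}-\omega t,
\qquad
L=v\iff\Theta_{v-1}\le Y-\lfloor Y\rfloor<\Theta_v .
\end{equation}
If $F(t,x,y)$ is continuous and $1$-periodic in $y$, polar coordinates about $x_*$ show that
\begin{equation}\label{average}
F\big(t,x,Y(t,x)\big)-\int_0^1F(t,x,y)\,dy\quad\mbox{is weakly null as }\ell\to0 .
\end{equation}
Approximating indicators from above and below, we see that $p{\bf 1}_{\{L=v\}}-\rho^v$ is weakly null too.

Let $4\delta<\min_v\inf(\rho^v/p)$. Choose a smooth nondecreasing function $H$ with $H(y+1)=H(y)+1$, and $H(y)=\lfloor y\rfloor$ when ${\rm dist}(y,\Z)\ge\delta$. Put
\[
\Phi_v:=Y-\Theta_v,\qquad\beta_v:=H(\Phi_{v-1})-H(\Phi_v),\qquad\theta:=\sum_vv\beta_v .
\]
The $\beta_v$ form a partition of unity. Outside the {\it interfaces} $\{{\rm dist}(\Phi_v,\Z)<\delta\}$, we have $\beta_v={\bf 1}_{\{L=v\}}$ and $\theta=L$.

\medskip
\no\underline{\bf Step 2}: {\it Moving the interfaces.} A martingale which diffuses along a sphere moves outwards at a deterministic speed. Our choice of $\omega$ makes all the interfaces move outwards, so this effect can carry them. Let $\Pi_v$ be the orthogonal projection onto $(\nabla\Phi_v)^\perp$, and set
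\[
T_v:=\frac{\ell\,p\,(\omega+\partial_t\Theta_v)}{\Pi_v:(\Id-\ell D^2\Theta_v)}\;\Pi_v .
\]
For small $\ell$, the field $T_v$ is smooth and nonnegative, $T_v/\ell$ is bounded in $C^2$, and
\begin{equation}\label{Tv}
T_v\nabla\Phi_v=0,\qquad p\,\partial_t\Phi_v+T_v:D^2\Phi_v=0 .
\end{equation}
Let $b\ge0$ be smooth and $1$-periodic, equal to $1$ within distance $\delta$ of $\Z$ and to $0$ beyond distance $2\delta$. Define
\[
T:=\chi_1\sum_{v=1}^nb(\Phi_v)\,T_v .
\]
The terms of this sum have disjoint supports.

\medskip
\no\underline{\bf Step 3}: {\it Supplying each layer with its own label.} We adjust $M^v$ slightly, so that it delivers and collects mass essentially only in the layers labelled $v$. Set
\begin{align*}
g^v&:=\chi_1\big(\beta_v\partial_tp-\partial_t\rho^v\big)-\beta_v\dv^2T,\\
N^v&:=\chi M^v+(J*g^v)\Id-\tfrac1n\,T*\varphi,\\
S^v&:=(1-\kappa)N^v,\qquad A:=(1-\chi)M+T+\kappa\sum_vN^v .
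\end{align*}
Lemma \ref{lem-layers} will show that $A+\sum_vS^v$ solves \eqref{FP}, and that each $S^v$ is $\chi$ times a smooth positive definite field.

\medskip
\no\underline{\bf Step 4}: {\it The networks.} Every positive definite matrix lies in the interior of a cone generated by finitely many matrices $e\otimes e$ with $e\in\Z^d$. A partition of unity therefore gives a finite decomposition, as in Nash \cite{Nash}:
\[
S^v=\sum_jm^v_j\,e_j\otimes e_j,\qquad e_j\in\Z^d\setminus\{0\},
\]
with smooth $m_j^v\ge0$ vanishing outside $\supp\chi$. Since $d\ge3$, the sets $\Z^d+\R e_i+\R e_j$ are Lebesgue null. Choose $z_1,\dots,z_n\in\R^d$ such that no difference $z_v-z_w$, $v\neq w$, lies in any of them. The {\it nodes} $\Zc_v$ are the points of $h(z_v+\Z^d)$ within distance $r_0$ of $\supp\chi$. The sets $\Gamma_v:=\bigcup_j(\Zc_v+\R e_j)$ are pairwise disjoint finite unions of lines.

Let $\lambda_{z,j}$ be the image of the measure $(1-|u|)^+du$ under $u\mapsto z+uhe_j$. We concentrate $S^v$ on $\Gamma_v$ by setting
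\[
W^v:=h^d\sum_{z\in\Zc_v}\sum_jm^v_j(t,z)\,(e_j\otimes e_j)\,\lambda_{z,j}.
\]
We have $\dv^2\big((e_j\otimes e_j)\lambda_{z,j}\big)=h^{-2}(\delta_{z+he_j}-2\delta_z+\delta_{z-he_j})$. Hence
\begin{equation}\label{q}
\dv^2W^v=h^d\sum_{z\in\Zc_v}q_z(t)\,\delta_z,\qquad q_z(t)=\dv^2S^v(t,z)+O(h^2),
\end{equation}
where $q_z$ is a sum of second difference quotients of the $m^v_j$.

It remains to connect the nodes to the surrounding layers. Let $\gamma$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near the origin and supported in the unit ball. The fields
\[
F^+:=\gamma\,G\,\Id,\qquad F^-:=\gamma\,\frac{x\otimes x}{|\mathbb S^{d-1}|\,|x|^d}
\]
are nonnegative and satisfy
\begin{equation}\label{F}
|F^\pm|\le C|x|^{2-d},\qquad|\nabla F^\pm|\le C|x|^{1-d},\qquad\dv^2F^\pm=\mp\delta_0+f^\pm,
\end{equation}
with $f^\pm$ smooth and compactly supported. For $F^-$, this follows from $\dv(|x|^{-d}x\otimes x)=|x|^{-d}x$. Put $q_z^\pm:=\frac12\big(\sqrt{q_z^2+h^2}\pm q_z\big)$, and
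\[
F_h:=h^2\sum_v\sum_{z\in\Zc_v}\big(q_z^+F^++q_z^-F^-\big)\Big(\frac{\cdot-z}h\Big),
\qquad
D_h:=F_h+\sum_v(W^v-S^v).
\]
By \eqref{q} and \eqref{F}, the Dirac masses cancel in $g_h:=\dv^2D_h$, which is thus a smooth function.

\medskip
\no\underline{\bf Step 5}: {\it Exact calibration and smoothing.} Let $\varphi_r(x):=r^{-d}\varphi(x/r)$, and define
\begin{equation}\label{Mprime}
R_h:=D_h*\varphi+(J*g_h)\Id,\qquad
M':=A+\sum_vS^v+(D_h-R_h)*\varphi_r .
\end{equation}
By \eqref{J}, $\dv^2(D_h-R_h)=0$. Finally let $M^*:=M+\zeta(t)(M'-M)$, where $\zeta\in C_c^\infty((t_-,t_+);[0,1])$ equals $1$ except very near $t_\pm$.

\begin{Proposition}\label{prop-memory}
Fix a splitting, $x_*$, $\omega$, and $\eps>0$. For every sufficiently small $\ell$, the other parameters can be chosen so that $(p,M^*)$ is a regular pair, $M^*=M$ outside a compact subset of $(t_-,t_+)\times K$, and
\[
\P_{M^*}\big[\Omega_U\cap\{L(t_+,X_{t_+})\neq L(t_-,X_{t_-})\}\big]\le\eps .
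\]
\end{Proposition}

The proof is given in Section \ref{sect-memory}.

\subsection{The density theorem}

Taking for labels the possible histories of a given model, we obtain our main result.

\begin{Theorem}\label{thm-main}
Let $d\ge3$, and let $\P$ be a regular model with marginal densities $p$ and flux $M$. Then there are regular pairs $(p,M_j)$, $j\ge1$, with the same $p$, such that:
\\
{\rm (i)} each $M_j$ equals $M$ outside a compact subset of $(0,1)\times O$;
\\
{\rm (ii)} the local volatility models $\P_{M_j}$ converge to $\P$;
\\
{\rm (iii)} if $\P$ has continuous paths, they converge weakly on $C([0,1];\R^d)$.
\end{Theorem}

The proof is given in Section \ref{sect-mainproof}. Thus, for any marginals, the calibrated local volatility models have the same closure as the calibrated regular models. In particular this closure is convex.

\subsection{Comparison with mimicking theorems}

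Gy\"ongy's diffusion $\P_M$ reproduces the marginals of $\P$, and in general no more. Brunick and Shreve \cite{BS} also match path functionals, by adding them to the state variable. In Theorem \ref{thm-main} no state variable is added, and the whole law is matched in the limit.

Pammer, Robinson and Schachermayer \cite{PRS} construct mimicking diffusions in every dimension after a Gaussian regularization of the marginals. They also show that uniqueness fails, by exhibiting a planar continuous strong Markov fake Brownian motion. Our results determine the extent of this failure for $d\ge3$.

On the line, limits of martingale diffusions with fixed continuous marginals remain strong Markov, see Lowther \cite{Lowther2}. The continuous Markov fake Brownian motion of \cite{BLPS} is not strong Markov. Nutz, Wang and Zhang \cite{NWZ} prove, in one period and one dimension, that the couplings in which the present determines the past are dense. Our layers resemble their barcodes. The new difficulty is to make a smooth elliptic diffusion respect such a code while its density is prescribed at every instant.

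\subsection{Comparison with homogenization and fluid mechanics}

Thin, highly conducting fibres are known to create nonlocal effects, see Marchenko and Khruslov \cite{MK}. Camar-Eddine and Seppecher \cite{CS} used them to identify the closure of the symmetric diffusion energies in dimension three. Step 4 borrows this idea. It also borrows the disjoint periodic lines of the Mikado flows of Daneri and Sz\'ekelyhidi \cite{DS}. The link between tangential diffusion and curvature in Step 2 is that of Soner and Touzi \cite{ST}. The statement of Theorem \ref{thm-main} is a martingale analogue of Shnirelman's approximation of generalized incompressible flows by smooth ones for $d\ge3$ \cite{Shnirelman}. None of these results is used in our proofs.

\subsection{Some examples}

\begin{Example}[Stochastic volatility]{\rm
Consider a square-integrable continuous model with $d\langle X\rangle_t=\alpha_tdt$, where $\alpha$ may be driven by any number of factors or depend on the path. Suppose that its density and $\E[\alpha_t|X_t=x]$ are smooth and nondegenerate. By Theorem \ref{thm-main}, a local volatility model gives exactly the same price to all European options on $X$, and arbitrarily close prices to any finite list of bounded continuous path functionals.}
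\end{Example}

\begin{Example}[Arbitrary transport plans]{\rm
Let $(\xi_0,\dots,\xi_k)$ be a square-integrable martingale in $\R^d$, attached to dates $0=s_0<\dots<s_k\le1$. For instance, its first coordinate may be an optimizer of \cite{HT}. Let $X$ jump from $\xi_{i-1}$ to $\xi_i$ at an independent time with a smooth density supported in $(s_{i-1},s_i)$. If $B$ is an independent Brownian motion, then $X+\eps B$ is regular. Hence $(\xi_i+\eps B_{s_i})_{i}$ is a limit of local volatility models which fit its marginals exactly.}
\end{Example}

\section{The Bachelier and Black--Scholes Marginals}
\label{sect:BS}

In this section, $\mu$ is the family of marginals of one of two reference models $Z$:

(a) the standard Brownian motion in $O=\R^d$;

(b) a driftless geometric Brownian motion in $O=(0,\infty)^d$, with nondegenerate covariance and $Z_0=(1,\dots,1)$.

\begin{Theorem}\label{thm-BS}
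Let $d\ge3$. Every $\P\in\Mc(\mu)$ is a limit of local volatility models in $\Mc(\mu)$ whose coefficient $\sigma$ is smooth and invertible on $[0,1]\times O$. In case {\rm(a)}, one can take $\sigma=\Id$ outside a compact subset of $(0,1)\times\R^d$.
\end{Theorem}

\begin{proof}
Let $(p,M_Z)$ be the regular pair of $Z$. The quantity $\E|X_t-X_s|^2$ is the same for all models in $\Mc(\mu)$, and is continuous in $(s,t)$. It therefore suffices to approximate $\P$ at dates in a fixed interval $[t_0,1-t_0]$, $t_0>0$. Let $\zeta\in C_c^\infty((t_0/2,1);[0,1])$ equal $1$ on this interval. Replacing a flux $M'$ by $M_Z+\zeta(t)(M'-M_Z)$ does not change the law of $\P_{M'}$ there, and restores the reference coefficient for $t$ near $0$ and $1$.

By Theorem \ref{thm-main}, it is then enough to approximate $\P$ by regular models in $\Mc(\mu)$. In case (a) we also need their flux to equal $M_Z$ for $t\ge t_0/2$ and large $|x|$.

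\medskip
(i) {\it Regularization.} Let $X$ have law $\P$ and flux $M$. Let $\Lambda$ have a smooth density $k$ supported in $[\eta,2\eta]$, and let $X,Z,\Lambda$ be independent. In case (a), set $\bar X_t:=X_{(1-\Lambda)t}+Z_{\Lambda t}$. This martingale has marginals $\mu$, and $\bar X_t\to X_t$ in probability as $\eta\to0$. By \eqref{flux} and the substitution $\Lambda=1-s/t$, its flux has the density
\begin{equation}\label{Mbar}
\bar M(t,x)=\E[\Lambda]\,M_Z(t,x)+\int k\Big(1-\frac st\Big)\frac s{t^2}\,p(t-s,x-y)\,M(ds,dy).
\end{equation}
This is smooth and positive definite, so $\bar X$ is regular.

In case (b), use the coordinatewise product of $X_{(1-\Lambda)t}$ and $Z_{\Lambda t}$. In \eqref{Mbar}, the Gaussian kernel becomes the transition density of $Z$ from $y$ to $x$, and $M_{ij}$ is multiplied by $x_ix_j/(y_iy_j)$. All derivatives in $(t,x)$ of the new kernel are bounded uniformly in $(s,y)$, locally in $(t,x)$. So $\bar X$ is again regular, and case (b) is proved.

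\medskip
(ii) {\it Lighter tails in case {\rm(a)}.} Fix $t\in[t_0/4,1]$ and let $f(y)=e^{|y|^2/2t}$. Then $D^2f\ge f\,\Id$, and It\^o's formula with localization gives
\[
\int_{\{s\le(1-\eta)t\}}f(y)\,\tr M(ds,dy)\le\E f(X_{(1-\eta)t})=\eta^{-d/2}.
\]
In \eqref{Mbar} we have $\eta t\le t-s\le2\eta t$, so each space derivative of the kernel is $O(e^{-|x-y|^2/6\eta t})$. Since $|x|^2/(1+3\eta)\le|y|^2+|x-y|^2/(3\eta)$, the field $\bar M$ and each of its space derivatives are $O(e^{-|x|^2/2(1+3\eta)t})$.

Put $\alpha:=(1+4\eta)^{-1/2}$. The martingale $\alpha\bar X$ has the densities $\tilde p(t,x)=p(\alpha^2t,x)$ and the flux $\tilde M(t,x)=\alpha^{2-d}\bar M(t,x/\alpha)$. The field $D:=\tilde M-\frac12\alpha^2\tilde p\,\Id$ satisfies $\dv^2D=0$. For some $\eta'>0$, it is $O(e^{-(1+\eta')|x|^2/2t})$ together with each of its space derivatives, uniformly for $t\ge t_0/4$.

\medskip
(iii) {\it Truncation of $D$.} Let $V$ be a divergence-free vector field on $\R^d\setminus\{0\}$ with this decay. Differentiation under the integral shows that $V_i=\sum_j\partial_j\Psi_{ij}$, where
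\[
\Psi_{ij}(x):=\int_1^\infty u^{d-2}\big(x_iV_j(ux)-x_jV_i(ux)\big)du .
\]
The field $\Psi$ is antisymmetric and has the same type of decay at infinity. Apply this to $V=\dv D$, and then to the rows of $D-\Psi$. We find that, off the origin, $D$ is the symmetric part of $\sum_k\partial_k\Xi_{ijk}$, where $\Xi$ is antisymmetric in $(j,k)$ and decays likewise.

Let $D_R$ be the symmetric part of $\sum_k\partial_k\big((1-\gamma(x/R))\Xi_{ijk}\big)$. Then $\dv^2D_R=0$, $D_R=D$ for $|x|\ge R$, and $|D_R|/p\to0$ uniformly for $t\ge t_0/4$ as $R\to\infty$.

Let $w:=\alpha^{d+1}$, so that $w\tilde p\le\alpha p$. Let $\zeta_1(t)\in[0,1]$ be smooth, equal to $0$ for $t\le t_0/4$ and to $1$ for $t\ge t_0/2$. For large $R$,
\[
\frac1{1-w}\Big(p-w\tilde p,\ \ \tfrac12(p-w\alpha^2\tilde p)\,\Id-w\,\zeta_1D_R\Big)
\]
is a regular pair. Mix its local volatility model, with weight $1-w$, and the law of $\alpha\bar X$, with weight $w$. The result is a regular model in $\Mc(\mu)$ with flux $M_Z+w(D-\zeta_1D_R)$. It converges to $\P$ as $\eta\to0$, which completes case (a).
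\end{proof}

These local volatility models are strong solutions of \eqref{sde} with invertible $\sigma$, so they are complete markets.

\begin{Corollary}\label{cor-prices}
Under the assumptions of Theorem \ref{thm-BS}, the infimum and supremum of the price of any payoff over the calibrated local volatility models are $\underline P(\mu)$ and $\overline P(\mu)$. Every number strictly between them is the price in one such model.
\end{Corollary}

\begin{proof}
The first claim follows from density. For the second, take two models from the proof of Theorem \ref{thm-BS} whose prices lie on either side of the given number. The convex combinations of their fluxes are calibrated, because \eqref{FP} is linear. Along this segment the coefficient varies continuously in $C^1_{\rm loc}([0,1]\times O)$, and the solutions do not leave $O$. Hence the law, and so the price, varies continuously.
\end{proof}

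\begin{Example}[Variance swap]{\rm
Consider the payoff $\sum_i\ln^2(X^1_{s_{i+1}}/X^1_{s_i})$ studied in \cite{HT}, on one asset with a flat smile at all maturities. By Theorem \ref{thm-Dupire}, its only one-dimensional local volatility price is the Black--Scholes price. Any calibrated one-dimensional martingale can be extended by two independent Black--Scholes assets. By Corollary \ref{cor-prices}, three-dimensional local volatility models therefore produce every price strictly between the one-asset model-free bounds. In each of these models, the three prices are independent at every fixed date.}
\end{Example}

\section{Proof of the main results}
\label{sect:proofs}

\subsection{The preliminary lemmas}
\label{sect-prelimproofs}

We use one classical fact \cite[Ch.~IV]{LSU}. On a smooth bounded domain, consider a uniformly parabolic equation with smooth coefficients and right-hand side, zero lateral data, and smooth compactly supported terminal data. It has a solution $u$ which is smooth in the interior, with $\partial_tu,D^2u\in L^q$ for all $q<\infty$, and with $u,\nabla u$ continuous up to the boundary.

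\begin{proof}[Proof of Lemma \ref{lem-LV}]
Fix $s>0$. Since $\sigma$ is locally Lipschitz, \eqref{sde} has a unique solution with $X_s\sim p(s,\cdot)$, up to the time $\tau$ at which it leaves all compact subsets of $O$.

Let $t>s$, let $U$ be a smooth bounded domain with closure in $O$, and let $0\le f\in C_c^\infty(U)$. Let $u\ge0$ solve $p\,\partial_tu+M:D^2u=0$, with zero lateral data and $u(t,\cdot)=f$. If $\mathbf n$ is the outer normal, then $\partial_{\mathbf n}u\le0$, and \eqref{FP} gives
\[
\frac d{dt}\int_Upu=-\int_{\partial U}(\mathbf n\cdot M\mathbf n)\,\partial_{\mathbf n}u\ge0 .
\]
So the law at time $t$ of the process killed on leaving $U$ is at most $p(t,x)dx$. Letting $U\uparrow O$, the same bound holds for $X_t$ on $\{t<\tau\}$.

The expected quadratic variation before $\tau$ is therefore at most $2\iint\tr M$. Thus $X$ has a limit in $\overline O$ at $\tau\wedge1$, and cannot explode when $O=\R^d$. When $O=(0,\infty)^d$, let $f_\eta(x):=\sum_i((1-x_i/\eta)^+)^3$. This function is convex and at least $1$ on $\partial O$. By It\^o's formula and \eqref{FP}, the probability of reaching $\partial O$ is at most
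\[
\int f_\eta\,p(s,\cdot)+\int_s^1\!\!\int D^2f_\eta:M=\int f_\eta\,p(1,\cdot),
\]
which tends to $0$ with $\eta$. In both cases no mass is lost, so $X$ is a square-integrable martingale with $X_t\sim p(t,\cdot)$.

These laws are consistent as $s$ varies, and reverse martingale convergence extends the paths continuously to $t=0$. Uniqueness holds on each $[s,1]$, hence on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-cons}]
Write $\langle f,g\rangle:=\int_I\int_U\nabla f\cdot M\nabla g$. Let $u$ solve
\[
p\,\partial_tu+M:D^2u=\dv(M\nabla\theta)\ \mbox{ in }I\times U,
\]
with $u=0$ on $\partial U$ and at time $t_+$. Multiply by $2u$, and use \eqref{FP} together with $2u\,M:D^2u=M:D^2(u^2)-2\nabla u\cdot M\nabla u$. Since $u^2$ and its gradient vanish on $\partial U$, we get
\[
\int_U(pu^2)(t_-,\cdot)+2\langle u,u\rangle=2\langle u,\theta\rangle .
\]
In particular $\langle u,\theta\rangle\ge0$, and $w:=\theta-u$ satisfies
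\begin{equation}\label{energy}
\int_U(pu^2)(t_-,\cdot)+2\langle w,w\rangle=2\langle\theta,\theta\rangle-2\langle u,\theta\rangle\le2\langle\theta,\theta\rangle .
\end{equation}
Moreover $p\,\partial_tw+M:D^2w=f$, where $f:=p\,\partial_t\theta-\dv M\cdot\nabla\theta$.

Let $\tau$ be the first exit time from $U$ after $t_-$, capped at $t_+$. On $\{X_{t_-}\in U\}$, It\^o's formula for $w$ gives
\[
\theta(\tau,X_\tau)-\theta(t_-,X_{t_-})=-u(t_-,X_{t_-})+\int_{t_-}^\tau\nabla w\cdot dX+\int_{t_-}^\tau\frac fp(t,X_t)\,dt .
\]
The first two terms are orthogonal. Since $X_t$ has density $p$, the second moment of their sum is at most the left-hand side of \eqref{energy}. The last term has $L^1$ norm at most $\int_I\int_U|f|$. Finally, $\tau=t_+$ on $\Omega_U$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-memory}}
\label{sect-memory}

In this subsection, $C_0$ and $C_1$ depend on $p$, $U$, $d$ and $n$, but not on $\delta,\ell,\kappa,h,r$.

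\begin{Lemma}\label{lem-layers}
Fix $\delta$. If $\ell$ and then $\kappa$ are small enough, the following hold.
\\
{\rm (i)} Each $S^v$ is $\chi$ times a smooth positive definite field, $A\succ0$, $A=M$ outside $\supp\chi$, and $\dv^2(A+\sum_vS^v)=\partial_tp$.
\\
{\rm (ii)} For each $t\in I$, the set $\{x\in U:\theta\ne L\}$ has volume at most $C_0\delta$. Moreover
\[
\Cc(\theta,A)+\sum_v\int_I\int_U|\theta-v|\,|\dv^2S^v|\le C_0\delta .
\]
\end{Lemma}

\begin{proof}
(i) On the $w$-th interface we have $T=\chi_1T_w$, and each $\beta_v$ is locally a function of $\Phi_w$ alone. Away from the interfaces, the derivatives of $\beta_v$ vanish. So \eqref{Tv} gives $T\nabla\beta_v=0$ and $T:D^2\beta_v=-\chi_1p\,\partial_t\beta_v$ everywhere. Taking the divergence of the first identity, we obtain
\begin{equation}\label{Tbeta}
T\nabla\beta_v=0,\qquad\dv T\cdot\nabla\beta_v=\chi_1p\,\partial_t\beta_v .
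\end{equation}
The same computation yields
\begin{equation}\label{divT}
\dv^2T=\sum_w\Big(b(\Phi_w)\dv^2(\chi_1T_w)+\chi_1p\,b'(\Phi_w)\,\partial_t\Phi_w\Big).
\end{equation}
As $\partial_t\Phi_w=-\omega-\partial_t\Theta_w$ does not depend on $\ell$, the functions $\dv^2T$ and $g^v$ remain bounded when $\ell\to0$. By \eqref{Tbeta},
\[
g^v=\chi_1\big(\partial_t(\beta_vp)-\partial_t\rho^v\big)-\dv^2(\beta_vT).
\]
Here $\beta_vp=F(t,x,Y)$, where $F(t,x,y)=p\,\big(H(y-\Theta_{v-1})-H(y-\Theta_v)\big)$ is periodic in $y$ with mean $\rho^v$. Thus $\partial_t(\beta_vp)=(\partial_tF-\omega\partial_yF)(t,x,Y)$, and $\partial_tF-\omega\partial_yF$ has mean $\partial_t\rho^v$. Also $\beta_vT=O(\ell)$. By \eqref{average}, $g^v$ is weakly null.

By \eqref{weakstrong}, $N^v-\chi M^v\to0$ uniformly. This difference is supported in $\{\chi=1\}$, which gives the stated properties of $S^v$ and $A$. Next, by \eqref{J},
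\begin{equation}\label{divN}
\dv^2N^v=\dv^2(\chi M^v)+g^v-g^v*\varphi-\tfrac1n(\dv^2T)*\varphi .
\end{equation}
Since $\sum_vg^v=-\dv^2T$, summing over $v$ gives $\dv^2(T+\sum_vN^v)=\dv^2(\chi M)$. This proves (i).

\medskip
(ii) By \eqref{average}, the union $\mathcal I$ of the interfaces meets $U$ in volume at most $3n\delta|U|$, for all $t$ and small $\ell$. This gives the first claim.

On $U$ we have $\chi=\chi_1=1$. So \eqref{Tbeta} gives $\Cc(\theta,T)=0$, and hence $\Cc(\theta,A)\to0$ as $\kappa\to0$. By \eqref{divN},
\[
\dv^2N^v=\beta_v\,(\partial_tp-\dv^2T)+o(1)\quad\mbox{uniformly on }I\times U,\mbox{ as }\ell\to0 .
\]
The product $(\theta-v)\beta_v$ vanishes outside $\mathcal I$. On $\mathcal I$, all the $b'(\Phi_w)$ vanish, so $\dv^2T=O(\ell)$ there by \eqref{divT}. Therefore
\[
\sum_v|\theta-v|\,|\dv^2S^v|\le n\,|\partial_tp|\,{\bf 1}_{\mathcal I}+o(1)\quad\mbox{on }I\times U,
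\]
and the second claim follows.
\end{proof}

\begin{Lemma}\label{lem-networks}
Fix $\delta,\ell,\kappa$ as in Lemma \ref{lem-layers}. If $h$ and then $r$ are small enough, the following hold.
\\
{\rm (i)} The field $M'$ is smooth and positive definite on $I\times O$, it equals $M$ outside $K$, and $\dv^2M'=\partial_tp$.
\\
{\rm (ii)} There is a smooth function $\theta'$ such that $\Cc(\theta',M')\le C_1\delta$, and $\{x\in U:\theta'\ne L\}$ has volume at most $C_1\delta$ for each $t\in I$.
\end{Lemma}

\begin{proof}
(i) The limits below are uniform in $t$. There are $O(h^{-d})$ nodes and the $q_z^\pm$ are bounded, so \eqref{F} gives $\|F_h\|_{W^{1,1}}=O(h)$. The measures $W^v$ are Riemann sums which converge weakly to $S^v$. Hence $D_h\to0$ weakly, with bounded total variation, and $D_h*\varphi\to0$ in $C^1$. The function
\[
g_h=\sum_v\sum_{z\in\Zc_v}\big(q_z^+f^++q_z^-f^-\big)\Big(\frac{\cdot-z}h\Big)-\sum_v\dv^2S^v
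\]
is bounded, because the supports of its terms have bounded overlap. It equals $\dv^2D_h$, so it is weakly null. By \eqref{weakstrong}, $R_h\to0$ in $C^1$. In particular $A-R_h\succ0$ for small $h$.

Now rewrite \eqref{Mprime} as
\[
M'=\Big[A-R_h*\varphi_r+\sum_v(S^v-S^v*\varphi_r)\Big]+\Big(F_h+\sum_vW^v\Big)*\varphi_r .
\]
The bracket converges uniformly to $A-R_h$ as $r\to0$, and the last term is nonnegative. So $M'\succ0$ for small $r$. The other claims follow from Lemma \ref{lem-layers}, the identity $\dv^2(D_h-R_h)=0$, and the choice of $r_0$.

\medskip
(ii) Let $M^\circ:=A-R_h+F_h$. This field is smooth away from the nodes. We modify $\theta$ twice, so that it equals $v$ near $\Gamma_v$, and keep track of $\Cc(\cdot,M^\circ)$. To begin with, $M^\circ-A\to0$ in $W^{1,1}$ as $h\to0$, so $\Cc(\theta,M^\circ)\le\Cc(\theta,A)+\delta$ for small $h$.

{\it The nodes.} For $\varrho>0$ much smaller than the distances between nodes, set
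\[
\theta_1:=\theta+\sum_v\sum_{z\in\Zc_v}\gamma\Big(\frac{\cdot-z}\varrho\Big)(v-\theta).
\]
Consider the ball $B_\varrho(z)$ with $z\in\Zc_v$. On this ball $\partial_t\theta_1=O(1)$ and $|\nabla\theta_1|\le C|v-\theta(t,z)|/\varrho+O(1)$. Here $C$ depends only on $d$, and $O(\cdot)$ refers to $\varrho\to0$ with $h$ fixed. The only singular part of $M^\circ$ in the ball is the term of $F_h$ centered at $z$. With $\bar q_z:=q_z^++q_z^-$, \eqref{F} gives
\[
\int_{B_\varrho(z)}|M^\circ|\le Ch^d\bar q_z\varrho^2+O(\varrho^d),
\qquad
\int_{B_\varrho(z)}|\dv M^\circ|\le Ch^d\bar q_z\varrho+O(\varrho^d).
\]
Since $d\ge3$ and $|v-\theta|\le n$, it follows that
\[
\limsup_{\varrho\to0}\Cc(\theta_1,M^\circ)\le\Cc(\theta,M^\circ)+Cn\sum_v\int_Ih^d\sum_{z\in\Zc_v\cap\overline U}\bar q_z(t)\,|v-\theta(t,z)|\,dt .
\]
By \eqref{q}, the last term converges to $Cn\sum_v\int_I\int_U|\theta-v|\,|\dv^2S^v|$ as $h\to0$. By Lemma \ref{lem-layers}, we may thus fix $h$, and then $\varrho$, so that $\Cc(\theta_1,M^\circ)$ is at most a constant times $\delta$ and the balls have total volume at most $\delta$.

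{\it The lines.} A line in $\R^d$, $d\ge3$, has zero capacity. Indeed, logarithmic cutoffs in the distance to each line give smooth functions $\xi_v(x)\in[0,1]$ which equal $1$ near $\Gamma_v\cap K$, are supported arbitrarily close to $\Gamma_v$, and have arbitrarily small norm in $H^1(U)$. As the $\Gamma_v$ are disjoint, we may take their supports disjoint in $K$. Set
\[
\theta':=\theta_1+\sum_v\xi_v\,(v-\theta_1).
\]
We have $\theta_1=v$ near $\Zc_v$, so $\theta'-\theta_1$ vanishes on a fixed neighborhood of all the nodes. Outside that neighborhood, $M^\circ$ and $\dv M^\circ$ are bounded on $I\times U$. The first derivatives of $\theta'-\theta_1$ in $t$ and $x$ are arbitrarily small in $L^2(I\times U)$. We can therefore arrange that $\Cc(\theta',M^\circ)\le\Cc(\theta_1,M^\circ)+\delta$, and that the supports of the $\xi_v$ meet $U$ in total volume at most $\delta$.

{\it Smoothing.} All derivatives of $\theta'$ vanish on a neighborhood of $\bigcup_v\Gamma_v$ in $\overline U$, which therefore contributes nothing to $\Cc(\theta',\cdot)$. On the rest of $\overline U$, $M'\to M^\circ$ in $C^1$ as $r\to0$. Hence $\Cc(\theta',M')\to\Cc(\theta',M^\circ)$, which proves (ii).
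\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-memory}]
By Lemma \ref{lem-networks} (i), $(p,M^*)$ is a regular pair with the required support property. By dominated convergence, $\Cc(\theta',M^*)\le2C_1\delta$ if $\zeta=1$ on a large enough part of $I$.

Suppose that $\Omega_U$ holds and that the labels at $t_-$ and $t_+$ differ. Then either $\theta'\neq L$ at one of the two points $(t_\pm,X_{t_\pm})$, or $\theta'$ has changed by at least $1$. By Lemmas \ref{lem-cons} and \ref{lem-networks}, this has probability at most
\[
2C_1\delta\sup_{I\times U}p+2\sqrt{C_1\delta}+2C_1\delta .
\]
We choose $\delta$ at the outset so that this is less than $\eps$. The choice does not depend on $\ell$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}
\label{sect-mainproof}

Let $\mu$ be the marginals of $\P$. Fix dates $0<t_0<\dots<t_m<1$ and a partition of $O$ into Borel cells $O_1,\dots,O_N$. For a word $v=(i_0,\dots,i_k)$ in $V_k:=\{1,\dots,N\}^{k+1}$, put
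\[
E_v:=\{X_{t_0}\in O_{i_0},\dots,X_{t_k}\in O_{i_k}\},\qquad O(v):=O_{i_k}.
\]
Given $\eps\in(0,1)$, we shall construct a local volatility model $\Q\in\Mc(\mu)$ which satisfies (i) and
\begin{equation}\label{goal}
\sum_{v\in V_m}\big(\P[E_v]-\Q[E_v]\big)^+\le(6m+11)\eps .
\end{equation}
This is enough for (ii). Indeed, refining the dates and the cells gives a sequence which converges at a dense set of dates. Convergence at all dates follows, because $\E|X_t-X_s|^2=2\int_s^t\!\int\tr M$ for every model in $\Mc(\mu)$.

\medskip
\no{\bf 1. Localization.} Apply Doob's inequality to $|X|$ and, if $O=(0,\infty)^d$, to the submartingales $(\eta-X^i)^+$ with $\eta$ small. This gives a smooth bounded open set $U$, with $\overline U\subset O$, which every model in $\Mc(\mu)$ leaves with probability at most $\eps$. Fix a compact neighborhood $K\subset O$ of $\overline U$.

\medskip
\no{\bf 2. The splittings.} Let $v\in V_k$. For $t\ge t_k$, let $\pi^v_t:=\P[E_v\cap\{X_t\in\cdot\}]$. Let $\hat M^v$ be the measure on $(t_k,1]\times O$ obtained by inserting ${\bf 1}_{E_v}$ in \eqref{flux}. Since $E_v$ is known at time $t_k$, It\^o's formula gives $\partial_t\pi^v=\dv^2\hat M^v$ for $t>t_k$.

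Let $\star$ denote convolution in time and space with a smooth probability kernel $\psi$ of small support. We choose $\psi$ so that the value at time $t$ involves only times later than $t$. On $[t_k,t_m]\times K$, define
\begin{align*}
\rho^v&:=(1-\eps)\,\pi^v\star\psi+N^{-k-1}\big(p-(1-\eps)\,p\star\psi\big),\\
M^v&:=(1-\eps)\,\hat M^v\star\psi+N^{-k-1}\big(M-(1-\eps)\,M\star\psi\big).
\end{align*}
As the support of $\psi$ shrinks, the two brackets converge uniformly to $\eps p$ and $\eps M$. So for $k<m$, the family $(\rho^v,M^v)_{v\in V_k}$ is a splitting of $(p,M)$ on $[t_k,t_{k+1}]\times K$. By construction,
\begin{equation}\label{tree}
\rho^v(t_{k+1},\cdot)=\sum_{i=1}^N\rho^{(v,i)}(t_{k+1},\cdot),\qquad v\in V_k .
\end{equation}
The functions $(\pi^v\star\psi)(t_k,\cdot)$ are uniformly bounded on $K$, and converge weakly to $\pi^v_{t_k}$ by right-continuity. Hence their integrals over Borel subsets of $U$ converge. Since $\P[X_{t_k}\notin U]\le\eps$, we can fix $\psi$ so that
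\begin{equation}\label{masses}
\sum_{v\in V_k}\Big|\int_{U\cap O(v)}\rho^v(t_k,x)\,dx-\P[E_v]\Big|\le4\eps,\qquad k=0,\dots,m .
\end{equation}

\no{\bf 3. The model.} Order each $V_k$ lexicographically. Use the same $x_*$, $\omega$ and $\ell$ for all $k$, and let $L_k$ be the $V_k$-valued label function \eqref{label}. The last one, $L_m$, is only needed at time $t_m$. By \eqref{tree}, the word $L_{k+1}(t_{k+1},x)$ extends the word $L_k(t_{k+1},x)$ by one letter, for every $x\in K$.

For $v\in V_k$, let
\[
E'_v:=\{X_{t_k}\in U\cap O(v),\ L_k(t_k,X_{t_k})=v\}.
\]
These events are disjoint, and their probabilities depend only on $\mu_{t_k}$. By \eqref{average} and \eqref{masses}, if $\ell$ is small then every $\Q\in\Mc(\mu)$ satisfies
\begin{equation}\label{read}
\sum_{v\in V_k}\big|\Q[E'_v]-\P[E_v]\big|\le5\eps,\qquad k=0,\dots,m .
\end{equation}
Take $\ell$ so small that Proposition \ref{prop-memory} also applies on each $[t_k,t_{k+1}]$, and make all $m$ modifications of $M$. They have disjoint compact supports, so the result is a regular pair with density $p$. Let $\Q$ be its local volatility model. The law of $\Q$ on $[t_k,t_{k+1}]$ depends only on $p$ and on the flux over that interval, so the estimate of Proposition \ref{prop-memory} holds for $\Q$.

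\medskip
\no{\bf 4. Reading the history.} Consider the event on which:

$\bullet$ $X$ stays in $U$;

$\bullet$ $L_k(t_{k+1},X_{t_{k+1}})=L_k(t_k,X_{t_k})$ for every $k<m$;

$\bullet$ one of the events $E'_v$, $v\in V_k$, occurs for every $k\le m$.

\no Its complement has $\Q$-probability at most $\eps+m\eps+5(m+1)\eps=6(m+1)\eps$. On this event, $L_{k+1}(t_{k+1},X_{t_{k+1}})$ is the word $L_k(t_k,X_{t_k})$ followed by the index of the cell which contains $X_{t_{k+1}}$. By induction, $L_m(t_m,X_{t_m})$ is the list of the cells visited at $t_0,\dots,t_m$. So on this event $E'_v$ implies $E_v$, for every $v\in V_m$. Together with \eqref{read} for $k=m$, this proves \eqref{goal}.

\medskip
\no{\bf 5. Tightness.} Claim (iii) is an instance of an observation of Aldous \cite{Aldous}, whose short proof we include. For a partition $(s_i)$ of $[0,1]$ and $\eta>0$, Doob's inequality gives
\[
\P_{M_j}\Big[\max_i\sup_{s_i\le t\le s_{i+1}}|X_t-X_{s_i}|>2\eta\Big]\le\frac1\eta\sum_i\E^{\P_{M_j}}\big[(|X_{s_{i+1}}-X_{s_i}|-\eta)^+\big].
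\]
As $j\to\infty$, the right-hand side converges to the same expression under $\P$. If $\P$ is continuous, that expression tends to zero with the mesh, because the largest increment tends to zero and the sums of squared increments are uniformly integrable. The sequence is therefore tight on $C([0,1];\R^d)$, and (iii) follows from (ii).
\qed

\section{Complement: Scope of the results}
\label{sect:complement}

\subsection{Two assets}

Theorems \ref{thm-main} and \ref{thm-BS} fail for $d=1$, by Theorem \ref{thm-Dupire}. We do not know whether they hold for $d=2$. The layers of Steps 1 and 2 can be built in the plane. However, two planar networks of lines must cross, and a planar line has positive capacity, so Step 4 does not apply.

\subsection{Ellipticity and tails}

The ellipticity constants of our models degenerate along the sequence. This cannot be avoided when $\P$ is not Markov. Under common two-sided bounds, the estimate of Krylov and Safonov \cite{KS} makes the transition operators equicontinuous, and every limit is then Markov.

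For general smooth marginals, Theorem \ref{thm-main} approximates all regular calibrated models. The passage to arbitrary calibrated martingales in Section \ref{sect:BS} uses the convolution structure of the two reference families. We have not determined whether it holds for all smooth marginals without a condition on the tails.

\end{document}
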